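\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\correct}{\textsc{Correct}}
\newcommand{\inc}{\textsc{Incorrect}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PY}{\mathbb{P}_Y}
\newcommand{\PO}{\mathbb{P}_O}
\newcommand{\T}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\title{Asynchronous Majority Dynamics in Preferential Attachment Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ agents in a network holds an independent private signal, which is correct with probability $1/2+\delta$. At first nobody has spoken. In each step a random agent announces the majority of her neighbors' current announcements, and follows her signal in case of a tie. Bahrani, Immorlica, Mohan and Weinberg showed that on preferential attachment \emph{trees} this process ends in a correct majority with high probability.

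We prove this for preferential attachment \emph{graphs}, for every fixed number $m\ge2$ of edges per node, every affine attachment rule (hence every degree exponent above $2$), and every fixed $\delta>0$. With high probability the majority is locked in after $O(n)$ steps. From then on it survives an adversary who chooses the order of updates and controls a small constant fraction of the agents. For all but countably many $\delta$, we also identify the limiting fraction of correct agents.
\end{abstract}

\section{Introduction}

A large group of slightly informed people collectively knows the answer to a yes-or-no question. Whether the group still knows it after its members have talked depends on who listens to whom. Feldman, Immorlica, Lucier and Weinberg~\cite{FILW} proposed \emph{asynchronous majority dynamics} as a model of such a discussion. Every individual has a private signal, which is \correct{} with probability $1/2+\delta$ and \inc{} otherwise. Individuals speak one at a time, repeatedly and in random order. A speaker repeats the majority opinion of those neighbors who have already spoken, and uses her own signal only to break ties.

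Two things can go wrong. A few early speakers may be copied by everybody, as happens in the complete graph. Or a \correct{} majority may form and later be worn away. Feldman et al.\ exclude the first failure by assuming bounded degrees, and the second by assuming expansion that is strong relative to $\delta$.

The preferential attachment model~\cite{BA}, a standard model of social networks, has unbounded degrees, and its expansion does not improve as $\delta$ shrinks. Bahrani, Immorlica, Mohan and Weinberg~\cite{BIMW} obtained a \correct{} majority when each arriving node creates a single edge, so that the network is a tree. This paper treats the general model, in which each node creates $m\ge 2$ edges.

\subsection{Our Results and Techniques}

Let $G_n$ be the $n$-node graph in which each arriving node attaches $m$ edges to earlier nodes, chosen with probability proportional to their degree plus $a$ (Definition~\ref{def:pa}). Its degrees follow a power law with exponent $3+a/m$, and $a=0$ is the Barab\'asi--Albert model.

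\begin{theorem}\label{thm:main}
Fix $m\ge2$, $a>-m$ and $\delta\in(0,1/2)$. With probability $1-o(1)$, asynchronous majority dynamics in $G_n$ stabilizes in a \correct{} majority.

Moreover, for every $\varepsilon>0$ there are constants $T,\gamma>0$ such that, with probability $1-o(1)$, the state after $Tn$ steps has the following property. Even if an adversary dictates all later announcements of any $\gamma n$ nodes, and the order of all later updates, at least $(1/2+\delta-\varepsilon)n$ nodes are \correct{} and remain so forever.
\end{theorem}

In particular, the adversary may take over the $\gamma n$ nodes of largest degree.

Our second result determines the outcome. Around a typical node, $G_n$ looks like an infinite random tree called the P\'olya point tree. We show that the dynamics are well defined on this tree and that its root changes its announcement finitely often. Let $\theta(p)$ be the probability that the root ends \correct{} when signals are \correct{} with probability $p$. The function $\theta$ is nondecreasing, and $\theta(p)\ge p$ for $p>1/2$.

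\begin{theorem}\label{thm:limit}
Fix $m\ge2$, $a>-m$ and $\delta\in(0,1/2)$. Suppose that $\theta$ is continuous at $1/2+\delta$, which excludes at most countably many $\delta$. Then:
\begin{itemize}
\item The final fraction of \correct{} nodes in $G_n$ converges in probability to $\theta(1/2+\delta)$.
\item For every $\varepsilon>0$ there is a constant $T$ such that, with probability $1-o(1)$, at most $\varepsilon n$ nodes change their announcement after step $Tn$.
\end{itemize}
\end{theorem}

Majority cannot be replaced by consensus in Theorem~\ref{thm:main}: for $m=2$, a constant fraction of the nodes ends \inc{} for every $\delta<1/2$ (Corollary~\ref{cor:two}). Our proofs use limiting arguments, so they give no explicit values for $T$ and $\gamma$ and no rate for the $o(1)$ terms.

\paragraph*{Beyond Prior Tools.} In a preferential attachment tree, most nodes lie in small subtrees that hang from a node of high degree. The proof in~\cite{BIMW} shows that these subtrees settle, starting from their leaves. For $m\ge2$ there are no leaves. For $m\ge3$, no finite tree of agreeing nodes can even sustain its own opinion, because an endpoint of that tree can be outvoted. The opinion of a typical node then stays in place only because opinions arbitrarily far away do.

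Knowing the dynamics on the limiting tree is not enough either. It tells us that after $Tn$ steps only a small fraction of the nodes want to change. Those nodes could still start a slow avalanche that sweeps the graph.

\paragraph*{New Tools.} An avalanche spreads easily only through \emph{tight} nodes, which change sides as soon as one supporter does. We call a self-supporting set \emph{firm} if its tight nodes form clusters of bounded size and it contains no hubs or very old nodes. An avalanche inside a firm set must often hit a node twice. This creates a small dense subgraph, of a kind that $G_n$ does not contain.

The main task is to find a large firm set of \correct{} nodes in the limiting tree. Obstructions to firmness are rare, but deleting them may itself start an avalanche. We handle this with an \emph{exchange argument}, which compares the real process with a reference process whose signals are slightly less accurate. The extra accuracy turns some subtrees from permanently \inc{} into permanently \correct. We treat each obstructed subtree as permanently \inc, and let an improved subtree play its part in the reference process. The exchange preserves the law of the reference process exactly, so errors do not accumulate from one level of the tree to the next.

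\subsection{Related Work}

\paragraph*{Bayesian and DeGroot Dynamics.} Information cascades were discovered for Bayesian agents who act once~\cite{Ban,BHW}. For agents who repeatedly average real-valued opinions, learning succeeds exactly when the largest individual influence vanishes~\cite{GJ}. That result relies on linearity.

\paragraph*{Majority Dynamics.} In the model studied here, a \correct{} consensus is known for bounded-degree graphs whose nontrivial normalized eigenvalues are at most $\delta/6$ in absolute value~\cite{FILW}. Mohan and Pra{\l}at~\cite{MP} prove it for binomial random graphs of vanishing density above the connectivity threshold, and they propose power-law models as a next step. When everybody starts by announcing their signal, aggregation and retention of information are studied in~\cite{MNT,TT}, and convergence on local limits in~\cite{BCOTT}.

\paragraph*{Preferential Attachment.} The closest work is~\cite{BIMW}, which covers $m=1$ and $a=0$ and shows that most nodes finalize within $O(n\ln n/\ln\ln n)$ steps. Section~\ref{sec:initial} builds on their observation that a node of degree $d$ is ``safe'' except with probability $O(1/d)$, and then blocks influence. Abdullah, Bode and Fountoulakis~\cite{ABF} prove consensus for a different, synchronous process in which nodes poll random neighbors. They need $m\ge5$, $a\ge0$ and a bias above a positive threshold. We use the local limit theorem of~\cite{BBCS,GHHR} and, in one case of the proof, the expansion bound of~\cite{HHR}, which extends~\cite{MPS}.

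\paragraph*{Cores and Percolation.} Describing a subtree by its response to the announcements of its parent is the idea behind the dynamic cavity method~\cite{KM}. Paying for a perturbation with a small increase of a parameter is familiar from percolation~\cite{AG}. Peeling processes are compared with their tree limits in work on $k$-cores and bootstrap percolation~\cite{Rio,BP}. In our setting the set to be peeled is produced by the dynamics, so it depends on the graph at unbounded range.

\section{Model and Preliminaries}\label{sec:prelim}

\begin{definition}[Preferential Attachment Graph]\label{def:pa}
Fix an integer $m\ge2$ and a real $a>-m$. Start with nodes $v_1,v_2$ joined by $m$ edges. For $i=3,\dots,n$, node $v_i$ attaches $m$ edges, one after another. Each goes to a node $v_j$ with $j<i$, chosen with probability proportional to $\deg(v_j)+a$ for the current degrees. The result is $G_n$. Parallel edges are always counted with multiplicity.
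\end{definition}

We write $+1$ for \correct, $-1$ for \inc, and $0$ for a node that has not yet announced. Each node has an independent uniform \emph{label} $U(v)\in(0,1)$. Its signal at \emph{accuracy} $p$ is $X_p(v)=+1$ if $U(v)\le p$, and $-1$ otherwise. We allow $p<1/2$, since this yields statements about \inc{} nodes by symmetry.

We work in continuous time. Each node has an independent Poisson clock of rate $1$. Initially $C^0(v)=0$ for all $v$. With signals $X$, when the clock of $v$ rings at time $t$ it announces
\begin{equation}\label{eq:rule}
C^t(v)=\operatorname{sign}\Big(\sum_{u\sim v}C^{t-}(u)+\tfrac12X(v)\Big).
\end{equation}
The successive speakers are independent and uniform, so this is the model of~\cite{FILW,BIMW}. With probability $1-o(1)$, fewer than $2Tn$ steps occur by a fixed time $T$. A node \emph{finalizes} if its announcement is eventually constant, and then it \emph{ends} at that value.

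\subsection{The Local Limit and Tools from Prior Work}

\begin{theorem}[\cite{MNT}]\label{thm:mnt}
Let $f:\{\pm1\}^N\to\{\pm1\}$ be odd and monotone. If its inputs are independent and equal to $+1$ with probability $p\ge1/2$, then $\Pr[f=+1]\ge p$.
\end{theorem}

Given the clocks in a finite graph, every announcement is such a function of the signals. Throughout, let $\psi=m/(m+a)$.

\begin{definition}[P\'olya Point Tree]
Each node of the random tree $\T$ has a \emph{position} $x\in(0,1)$ and a \emph{kind}, which is root, $Y$ or $O$. The position of the root $o$ has density $(1+\psi)x^\psi$. Independently for each node:
\begin{itemize}
\item It draws a Gamma variable $\Gamma$ of scale $1$, with shape $m+a+1$ for kind $O$ and $m+a$ otherwise. We put $\lambda=\Gamma x^{-\psi}$.
\item It has $m$ \emph{older} children, or $m-1$ if it has kind $Y$. They have kind $O$ and independent uniform positions in $(0,x)$.
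\item Its \emph{younger} children have kind $Y$. Their positions form a Poisson process on $(x,1)$ with intensity $\lambda\psi y^{\psi-1}\,dy$.
\item It receives a clock and a label.
\end{itemize}
\end{definition}

A \emph{branch} is a node other than $o$ together with its descendants. Let $\PY$ be the law of a branch of kind $Y$ whose position has density $\psi y^{\psi-1}$. Let $\PO$ be the law of a branch of kind $O$ with uniform position. Given $x$ and $\Gamma$, the branches of a node's younger children form a Poisson process whose intensity is $\lambda\PY$, restricted to positions above $x$.

\begin{theorem}[{\cite[Theorem 1.5]{GHHR}}, extending \cite{BBCS}]\label{thm:local}
Give $v_i$ the position $(i/n)^{1/(1+\psi)}$. For each $r$, the empirical distribution of the $r$-neighborhoods in $G_n$, marked with positions, converges weakly in probability to the law of the $r$-neighborhood of $o$ in $\T$.
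\end{theorem}

The cited theorem uses the marks $i/n$, and we have only changed variables. As a local limit, $\T$ with its positions, clocks and labels obeys the \emph{mass transport principle}~\cite{AL}: $\E\sum_vF(o,v)=\E\sum_vF(v,o)$ for every nonnegative $F$ defined without reference to the root. In particular, a property so defined that holds almost surely at $o$ holds almost surely at every node.

\begin{theorem}[{\cite[Proposition 2.3]{HHR}}]\label{thm:expand}
Fix $m\ge2$ and $a>-m$. For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that, with probability $1-o(1)$, every set of between $\varepsilon n$ and $n/2$ nodes of $G_n$ has at least $cn$ edges to its complement.
\end{theorem}

\section{Key Concepts}\label{sec:concepts}

We first describe the structure that will certify that a majority is permanent.

\begin{definition}
The \emph{margin} of a node $v$ in a set $Q\ni v$ is the number of edges from $v$ into $Q$, minus the number of its other edges, plus $X(v)/2$. The set $Q$ is \emph{closed} if all its margins are positive. A node of $Q$ is \emph{tight} if its margin lies in $(0,2)$. A \emph{tight cluster} is a connected component of tight nodes.
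\end{definition}

Once all nodes of a closed set are \correct, they stay \correct, whatever the other nodes do and in whatever order nodes speak. Conversely, if every node finalizes, the nodes that end \correct{} form a closed set.

\begin{definition}
Fix an integer $L$. A node is \emph{light} if its degree is at most $L$ and its position is at least $1/L$. A node of $Q$ is \emph{bad} for $Q$ if it is not light, has negative margin, or lies in a tight cluster of more than $L$ nodes. A set with no bad nodes is \emph{$L$-firm}.
\end{definition}

\begin{fact}\label{fact:tight}
Let $Q'\subseteq Q$, where $Q'$ is closed for signals that are no larger than those used for $Q$. If a tight cluster $K$ of $Q$ meets $Q'$, then $K$ lies inside a tight cluster of $Q'$, and no node of $K$ has a neighbor in $Q\setminus Q'$.
\end{fact}
\begin{proof}
A node of $K\cap Q'$ has margin below $2$ in $Q$ and above $0$ in $Q'$. Losing a neighbor costs at least $2$, so it has lost none, and it is tight in $Q'$. Now repeat for its neighbors in $K$.
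\end{proof}

The next lemma says that where small sets are sparse, a nearly firm set cannot unravel.

\begin{lemma}\label{lem:lock}
Let $\beta=1/(2L^2+2)$, and suppose that every set of $\ell$ light nodes spans at most $(1+\beta)\ell$ edges. Let $Q$ be a finite set of light nodes. Let $B\subseteq Q$ contain all bad nodes of $Q$, with $|B|<\beta\ell/2$. Then $Q\setminus B$ contains a closed set of more than $|Q|-\ell$ nodes.
\end{lemma}
\begin{proof}
Delete $B$, and then repeatedly delete one node whose margin in the remaining set is negative. Suppose that the deleted set reaches size $\ell$. Besides $B$, it then contains $w$ nodes that are tight in $Q$ and $u$ others. Each of the $w$ nodes has at least one edge to earlier deleted nodes, and each of the $u$ nodes has at least two. So the deleted set spans at least $w+2u=\ell-|B|+u$ edges.

From any of the $w$ nodes, follow edges to earlier deleted nodes until reaching $B$ or one of the $u$ nodes. The starting node lies in the tight cluster of a neighbor of this endpoint, and that cluster has at most $L$ nodes. Hence $w\le L^2(|B|+u)$, which gives $|B|+u\ge2\beta\ell$. The deleted set therefore spans at least $\ell+2\beta\ell-2|B|>(1+\beta)\ell$ edges, a contradiction.
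\end{proof}

We also need the dynamics on infinite trees. An \emph{input} to a branch is a piecewise constant function $\xi:[0,\infty)\to\{-1,0,1\}$, which stands for the announcements of the parent. The whole tree $\T$ has input $0$. A \emph{run} is an evolution of all announcements that starts from $0$ and obeys~\eqref{eq:rule}. Restricting a run to the branch of a child gives a run whose input is the parent's announcement.

An infinite tree may have more than one run. If the nodes at depth $N$ are frozen at $-1$, the nodes above them form a finite system. Its announcements increase with $N$ to a run, the \emph{lower run}. Freezing at $+1$ gives the \emph{upper run}. Induction over the rings of the finite systems proves the following.

\begin{fact}[Monotonicity]\label{fact:mono}
Suppose that $X\le X'$, and that $\xi\le\xi'$ before time $t$. Up to time $t$, every run for $(X',\xi')$ is at least the lower run for $(X,\xi)$. The symmetric statement holds for upper runs.
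\end{fact}

\section{Forming an Initial Majority}\label{sec:initial}

This section shows that on bounded time intervals, announcements depend essentially only on bounded neighborhoods. For $a\le0$ the degrees have infinite variance, so a first-moment count of all paths of influence diverges. We count only paths that avoid safe nodes, in the spirit of~\cite{BIMW}. A hub is likely to be safe as long as its neighbors lean \correct, and they do lean \correct{} as long as influence remains local. A continuity argument in time breaks this circle. The proofs are in Appendix~\ref{app:initial}.

\begin{definition}
A tree with clocks and signals is \emph{determined} if it and each of its branches have a unique run for every input, and this remains true after changing finitely many signals.
\end{definition}

\begin{proposition}\label{prop:unique}
Let $p\in[0,1]\setminus\{1/2\}$. With signals $X_p$, the tree $\T$ is almost surely determined, and so is a branch drawn from $\PY$ or $\PO$.
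\end{proposition}

\begin{corollary}\label{cor:local}
Fix $p\ne1/2$ and $r,T,L$. Consider a property of a node that depends only on its $r$-neighborhood, the signals there, the announcements there up to time $T$, and which positions there are at least $1/L$. The fraction of nodes of $G_n$ with this property converges in probability to the probability that $o$ has it in $\T$.
\end{corollary}

\begin{corollary}\label{cor:theta}
For $p\ne1/2$, almost surely every node of $\T$ finalizes. The probability $\theta(p)$ that $o$ ends \correct{} is nondecreasing in $p$, satisfies $\theta(1-p)=1-\theta(p)$, and is at least $p$ when $p>1/2$.
\end{corollary}

Thus $G_n$ has a \correct{} majority at any large fixed time, with probability $1-o(1)$. It remains to show that this majority lasts.

\section{Making the Majority Firm}\label{sec:firm}

Throughout this section, fix $p<q$ in $(0,1)\setminus\{1/2\}$ such that $0<\theta(p)<1$ and $\theta$ is differentiable at $p$. We think of $q$ as the real accuracy and of $p$ as the reference. The proofs are in Appendix~\ref{app:firm}. The goal is the following.

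\begin{theorem}\label{thm:firm}
For $p,q$ as above and every $\varepsilon>0$, there is an $L$ with the following property. At accuracy $q$, with probability at least $\theta(p)-\varepsilon$, the root of $\T$ lies in an $L$-firm set of nodes that all end \correct.
\end{theorem}

\subsection{Pins}

We first find branches in which finitely many signals decide the root's announcement for all time. For a branch and $s\in\{\pm1\}$, let $X^{k,s}$ equal $s$ at depths less than $k$, and $X_p$ elsewhere.

\begin{definition}
A branch is a \emph{$k$-pin} if the following holds for both $s=+1$ and $s=-1$. With signals $X^{k,s}$, and any input that is $0$ before the first ring of the root, the root announces $s$ at every ring.
\end{definition}

Whether a branch is a $k$-pin does not depend on the labels at depths less than $k$.

\begin{lemma}\label{lem:pins}
There is a $k$ such that for every $x\in(0,1)$ there are $c,J>0$ for which the following hold for all $t>0$.
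\begin{itemize}
\item With positive $\PO$-probability, a branch is a $k$-pin with position below $x$ whose root rings before $t$.
\item With $\PY$-probability at least $c\min(t,1)$, a branch is a $k$-pin with position above $x$ whose root rings before $t$, and has at most $J$ nodes at depths less than $k$.
\end{itemize}
\end{lemma}

Pins let finitely many signals simulate a permanently fixed input. Since $\theta'(p)$ is finite, those signals affect only finitely many final announcements. This gives the next lemma.

\begin{lemma}\label{lem:finite}
Almost every branch, under $\PY$ or $\PO$, has the following properties for all signals that differ from $X_p$ at finitely many nodes.
\begin{itemize}
\item Every node finalizes under every input that is eventually constant.
\item Only finitely many nodes end differently under the constant inputs $+1$ and $-1$.
\end{itemize}
\end{lemma}

Fix $k$ from Lemma~\ref{lem:pins}, and let $p_i=q-(q-p)\min(i,k)/k$. The \emph{graded} signals of a rooted tree use accuracy $p_i$ at depth $i$. The \emph{shifted} signals use the accuracy $p_{i+1}\le p_i$ there. If a tree has graded signals, then the branches of its root's children have shifted signals. For a branch $V$ with graded signals, let $\Delta(V)$ be the number of nodes that end differently under the constant inputs $+1$ and $-1$.

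A \emph{switch} is a $k$-pin in which every node at each depth $i<k$ has its label in $(p_{i+1},p_i]$. Its graded signals are $X^{k,+1}$, and its shifted signals are $X^{k,-1}$. By Lemma~\ref{lem:pins}, the nonincreasing function
\[
c(x)=\inf_{t>0}\frac{\PY[\text{switch, position above }x,\text{ root rings before }t]}{\min(t,1)}
\]
is positive on $(0,1)$.

\subsection{The Exchange}

Fix $\eta>0$ and $L$. At each level $N=0,1,\dots$, we use independent extra randomness to give every branch $R$ a \emph{stand-in} $V$, and to declare $R$ \emph{sound} or \emph{defective}. The stand-in is a branch whose root has the same kind, position, $\Gamma$, clock and label as the root of $R$. Given the kind and position, $V$ has the same law as $R$. We run $R$ with the real signals $X_q$, and $V$ with its graded signals.

At level $0$, every branch is sound and is its own stand-in. Suppose that level $N$ has been defined, and that at this level a $\PY$-branch is defective with probability at most $\eta$. Let $R$ have root $v$, with position $x$ and first ring $\tau$. Apply level $N$ to the branches $R_i$ of the children of $v$, obtaining stand-ins $V_i$.

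Call a younger child \emph{helpful} if it is sound, it rings before $\tau$, and its stand-in is a switch. Given the data at $v$, the defective younger children and the helpful children form independent Poisson processes. Their means are $\lambda d$ and $\lambda h$, where
\[
d\le\eta\qquad\text{and}\qquad h\ge c(x)\min(\tau,1)-\eta .
\]
Call $v$ \emph{solvent} if $c(x)\min(\tau,1)\ge3\eta$. If $v$ is solvent, make the following independent choices.
\begin{itemize}
\item For each defective younger child, draw $W_i$ from the law of the stand-in of a helpful child.
\item For each helpful child, with probability $d/h$, draw $W_i$ from the law of the stand-in of a defective younger child. The other helpful children are called \emph{spare}.
\end{itemize}
In all remaining cases put $W_i=V_i$. An insolvent node has no spare children.

The stand-in $V$ at level $N+1$ consists of $v$ with the branches $W_i$ attached. The two choices above swap parts of the Poisson intensity that have equal mass, so $V$ has the required law. We declare $R$ defective if any of the following holds.
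\begin{enumerate}
\item[(D1)] The node $v$ is not light, or $\Delta(V)>L$.
\item[(D2)] The node $v$ is insolvent and has a defective younger child.
\item[(D3)] The node $v$ has a defective older child and fewer than $m$ spare children.
\end{enumerate}
The same step applies to the whole tree $\T$, for which we omit the condition on $\Delta$.

\begin{lemma}\label{lem:rare}
For every sufficiently small $\eta>0$ there is an $L$ such that, at every level, a $\PY$-branch is defective with probability at most $\eta$, and $\T$ is defective with probability at most $(1+1/\psi)\eta$. In particular, all levels are defined.
\end{lemma}

Finally, a sound branch is at least as good as its stand-in. A \emph{depth-$N$ certificate} in a branch is a set $Q$ of nodes of depth at most $N$ that contains the root and has no bad node at depth less than $N$. Here margins count the parent of the branch as a member of $Q$, and neither the parent nor the nodes at depth $N$ count as tight.

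Suppose that an input $\xi$ ends at $+1$, and that the root of $V$ ends at $+1$ under $\xi$. Let $\kappa(V,\xi)$ be the size of the root's tight cluster in the set of nodes of $V$ that end at $+1$, again counting the parent in the margin. The tight cluster of a node that is not tight has size $0$.

\begin{lemma}\label{lem:sound}
Almost surely, if $R$ is sound at level $N$ with stand-in $V$, then for every eventually constant input $\xi$:
\begin{enumerate}
\item[(i)] At all times, the announcement of the root of $R$ is at least that of the root of $V$.
\item[(ii)] If $\xi$ and the root of $V$ both end at $+1$, then $R$ has a depth-$N$ certificate whose nodes all end at $+1$, and in which the root's tight cluster has at most $\kappa(V,\xi)$ nodes.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:firm} follows from Lemmas~\ref{lem:rare} and~\ref{lem:sound} by letting $N\to\infty$.

\section{Wrapping Up: Back to the Finite Graph}\label{sec:wrap}

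Theorem~\ref{thm:firm} and Corollary~\ref{cor:local} give a large set of \correct{} nodes in $G_n$ with few bad nodes. The order of quantifiers matters: $L$ is fixed first, and the fraction of bad nodes can then be made as small as we like. To apply Lemma~\ref{lem:lock}, we need small sets of light nodes to be sparse. The proofs of the next three statements are in Appendix~\ref{app:wrap}.

\begin{lemma}\label{lem:sparse}
Fix $L$ and $\beta>0$. For every sufficiently small $\alpha>0$, with probability $1-o(1)$, every set of $\ell=\lfloor\alpha n\rfloor$ light nodes of $G_n$ spans at most $(1+\beta)\ell$ edges.
\end{lemma}

Write $\theta(q-)$ and $\theta(q+)$ for the one-sided limits of $\theta$ at $q$.

\begin{proposition}\label{prop:locked}
Fix an accuracy $q\in(0,1)\setminus\{1/2\}$ and $\varepsilon>0$. There are $T,\gamma>0$ such that the following holds with probability $1-o(1)$. For every set $B$ of at most $\gamma n$ nodes of $G_n$, some closed set of at least $(\theta(q-)-\varepsilon)n$ nodes avoids $B$ and is entirely \correct{} at time $T$.
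\end{proposition}

\begin{corollary}\label{cor:two}
Fix $m=2$, $a>-2$ and $\delta\in(0,1/2)$. With probability $1-o(1)$, a positive constant fraction of the nodes of $G_n$ ends \inc.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:locked} with $q=1/2+\delta$. Corollary~\ref{cor:theta} gives $\theta(q-)\ge q$. With probability $1-o(1)$, step $\lceil2T\rceil n$ comes after time $T$. Let $B$ be the set of nodes that the adversary ever controls. The nodes of the closed set that avoids $B$ follow~\eqref{eq:rule}, so they stay \correct{} forever. Taking $B=\emptyset$ and $\varepsilon<\delta$ gives the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $q=1/2+\delta$. Reversing all signs turns accuracy $q$ into accuracy $1-q$. So at a large fixed time, Proposition~\ref{prop:locked} gives $(\theta(q-)-\varepsilon)n$ nodes that remain \correct{} forever, and $(1-\theta(q+)-\varepsilon)n$ nodes that remain \inc{} forever. If $\theta$ is continuous at $q$, these two sets cover all but $2\varepsilon n$ nodes. Both claims follow.
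\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABF} M.~A. Abdullah, M. Bode and N. Fountoulakis. Local majority dynamics on preferential attachment graphs. In \emph{WAW}, 2015.
\bibitem{AG} M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.} 63, 1991.
\bibitem{AL} D. Aldous and R. Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.} 12, 2007.
\bibitem{BIMW} M. Bahrani, N. Immorlica, D. Mohan and S.~M. Weinberg. Asynchronous majority dynamics in preferential attachment trees. In \emph{ICALP}, 2020. arXiv:1907.05823.
\bibitem{BP} J. Balogh and B. Pittel. Bootstrap percolation on the random regular graph. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{Ban} A.~V. Banerjee. A simple model of herd behavior. \emph{Quarterly Journal of Economics} 107, 1992.
\bibitem{BA} A.-L. Barab\'asi and R. Albert. Emergence of scaling in random networks. \emph{Science} 286, 1999.
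\bibitem{BCOTT} I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz and L.-Y. Tan. Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{BBCS} N. Berger, C. Borgs, J.~T. Chayes and A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. \emph{Ann. Probab.} 42, 2014.
\bibitem{BHW} S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy} 100, 1992.
\bibitem{FILW} M. Feldman, N. Immorlica, B. Lucier and S.~M. Weinberg. Reaching consensus via non-Bayesian asynchronous learning in social networks. In \emph{APPROX/RANDOM}, 2014.
\bibitem{GHHR} A. Garavaglia, R.~S. Hazra, R. van der Hofstad and R. Ray. Universality of the local limit of preferential attachment models. arXiv:2212.05551.
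\bibitem{GJ} B. Golub and M.~O. Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics} 2, 2010.
\bibitem{HHR} R.~S. Hazra, R. van der Hofstad and R. Ray. Percolation on preferential attachment models. arXiv:2312.14085.
\bibitem{KM} Y. Kanoria and A. Montanari. Majority dynamics on trees and the dynamic cavity method. \emph{Ann. Appl. Probab.} 21, 2011.
\bibitem{MPS} M. Mihail, C. Papadimitriou and A. Saberi. On certain connectivity properties of the internet topology. \emph{J. Comput. System Sci.} 72, 2006.
\bibitem{MP} D. Mohan and P. Pra{\l}at. Asynchronous majority dynamics on binomial random graphs. In \emph{APPROX/RANDOM}, 2024. arXiv:2309.04691.
\bibitem{MNT} E. Mossel, J. Neeman and O. Tamuz. Majority dynamics and aggregation of information in social networks. \emph{Autonomous Agents and Multi-Agent Systems} 28, 2014.
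\bibitem{Rio} O. Riordan. The $k$-core and branching processes. \emph{Combin. Probab. Comput.} 17, 2008.
\bibitem{TT} O. Tamuz and R.~J. Tessler. Majority dynamics and the retention of information. \emph{Israel J. Math.} 206, 2015.
\end{thebibliography}

\appendix

\section{Omitted Proofs From Section~\ref{sec:initial}}\label{app:initial}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
By symmetry assume $p>1/2$. For a branch, let $\rho(t)$ be the announcement of its root at time $t$ in the lower run with input $0$. Let $b(t)$ be the mean of $\rho(t)$ under $\PY$. The function $b$ is continuous, because $\rho$ changes only at rings of the root. If the root rings by time $t$ and none of its children does, then $\rho(t)$ is its signal. Hence $b(t)=(2p-1)t+o(t)$ as $t\to0$.

We will prove the following claim: \emph{if $b>0$ on $(0,T]$, then almost surely all the runs in the proposition are unique up to time $T$.}

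The claim suffices. Uniqueness makes $\rho(t)$, for $t\le T$, the limit of the root's announcements in the finite truncations of the branch. Theorem~\ref{thm:mnt} then gives $b(t)\ge(2p-1)(1-e^{-t})$ on $[0,T]$. By continuity, $b$ cannot have a first positive zero. So the claim applies to every $T$.

To prove the claim, choose $c\in(0,1/2]$ with $b(t)\ge2ct$ on $[0,T]$. Below, $C$ denotes constants that depend only on $m,a,p,T$.

\paragraph*{Safe nodes.} Let $Z_v(t)$ be the sum of $\rho(t-)$ over the branches of the younger children of $v$. Call $v$ \emph{safe} if $Z_v(t)\ge m+2$ at each of its rings $t\le T$. In every run, a safe node announces $+1$ at all these rings. Indeed, as long as it has not announced $-1$, its younger children have nonnegative input, so by Fact~\ref{fact:mono} they contribute at least $Z_v(t)$. It has at most $m+1$ other neighbors.

A \emph{chain from $v$ by time $t$} is an infinite downward path of unsafe nodes, starting at $v$, whose nodes ring at times $t\ge t_0>t_1>\cdots$. Suppose that two runs with the same input and the same finitely modified signals disagree by time $T$. The first disagreement at any node is preceded by a disagreement at a neighbor. This gives an infinite self-avoiding path with decreasing ring times. Eventually the path goes only downward and lies deeper than all modified signals. From there on its nodes are unsafe, so it is a chain. It is therefore enough to show that almost surely there are no chains by time $T$.

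\paragraph*{Hubs are rarely unsafe.} Given $x$ and $\Gamma$, the variable $Z_v(t)$ is a compound Poisson sum of terms $\pm1$, with total intensity at most $\lambda t$. Its mean is at least $\lambda(b(t)-x^\psi t)$, which is at least $c\lambda t$ when $x^\psi\le c$. In that case, the inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives
\[
\Pr[Z_v(t)\le m+2\mid x,\Gamma]\le C\,\E[e^{-cZ_v(t)/2}\mid x,\Gamma]\le Ce^{-c^2\lambda t/4}.
\]
Let $\pi(s)$ be the probability, given $x$ and $\Gamma$, that $Z_v\le m+2$ at time $s$ or at some ring of $v$ in $[0,T]$. A union bound over the rings gives $\pi(s)\le Ce^{-c^2\lambda s/4}+C/\lambda$ when $x^\psi\le c$. When $x^\psi>c$ we have $\E[\lambda\mid x]\le C$.

Let $g(x,s)$ be the maximum of $\E[\lambda\pi(s)\mid x]$ over the three kinds. In both cases $s\,g(x,s)\le C$ for all $s\le T$. Also $s\,g(x,s)\to0$ as $s\to0$ for each fixed $x$, since $\E[\lambda\mid x]$ is finite.

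\paragraph*{There are no chains.} Let $u(t)$ be the $\PY$-probability of a chain from the root by time $t$. Let $w(t)$ be the supremum, over positions, of the same probability for kind $O$. Both are at most $t$.

For a node $v$ of any kind at position $x$, take a union bound over the ring $s$ of $v$ and the child that continues the chain. If $v$ is unsafe and one younger child is removed, then $Z_v\le m+2$ at some ring. The Mecke formula, applied to the Poisson processes of rings and of younger children, therefore gives
\begin{equation}\label{eq:chain}
\Pr[\text{chain from $v$ by time $t$}]\le\int_0^t\big(g(x,s)u(s)+m\,w(s)\big)\,ds .
\end{equation}
Put $\bar u=\sup_{s\le t}u(s)/s$ and $\bar w=\sup_{s\le t}w(s)/s$. Averaging~\eqref{eq:chain} over $x$ and using dominated convergence gives $\bar u\le o(1)\bar u+mt\bar w$ as $t\to0$. Taking the supremum over $x$ gives $\bar w\le C\bar u+mt\bar w$. For some small $t=t_*>0$, these inequalities force $\bar u=\bar w=0$.

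On $[t_*,T]$ the function $g$ is bounded, so~\eqref{eq:chain} and Gr\"onwall's inequality give $u=w=0$ on $[0,T]$. By~\eqref{eq:chain} again, almost surely no chain starts at any node.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
If the $N$-neighborhood of a node is a tree, the announcements inside it lie between those of the two finite systems with depth $N$ frozen at $-1$ and at $+1$. In $\T$, by Proposition~\ref{prop:unique}, these two systems agree on the $r$-neighborhood up to time $T$ with probability tending to $1$ as $N\to\infty$.

It thus suffices to treat properties of the $N$-neighborhood together with its clocks and labels. For these, Theorem~\ref{thm:local} gives convergence of the expected fraction given $G_n$, since no position in $\T$ equals $1/L$ almost surely. The conditional variance tends to $0$. Indeed, the sizes of $2N$-neighborhoods are bounded in probability, so all but $o(n^2)$ pairs of nodes have disjoint $N$-neighborhoods.
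\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
We use a potential, as in~\cite{FILW}. In $G_n$, the quantity
\[
\sum_{\text{edges }uv}C^t(u)C^t(v)+\tfrac12\sum_vX_p(v)C^t(v)
\]
starts at $0$, never exceeds $(m+1/2)n$, and rises by at least $1/2$ at each change of an announcement. So there are at most $(2m+1)n$ changes. By Corollary~\ref{cor:local}, the expected number of changes at $o$ by any fixed time is at most $2m+1$. Hence $o$ finalizes almost surely, and by mass transport so does every node.

Monotonicity of $\theta$ follows from Fact~\ref{fact:mono}, and the symmetry from reversing signs. For $p>1/2$, Theorem~\ref{thm:mnt} shows that each node of $G_n$ is \correct{} at time $T$ with probability at least $p(1-e^{-T})$. Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:firm}}\label{app:firm}

\begin{proof}[Proof of Lemma~\ref{lem:pins}]
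The statement is symmetric under reversing signs, so assume $p>1/2$. Call a branch \emph{$k$-obedient} if, for both $s=\pm1$, its root announces only $s$ under the signals $X^{k,s}$ and the constant input $s$. By monotonicity, a $k$-pin is $k$-obedient, and both properties persist when $k$ increases.

\paragraph*{Obedient branches exist.} Let $E_s$ be the event that the condition for the sign $s$ holds for all large $k$. Removing the branch of one older child of $o$ from $\T$ leaves a tree whose law is equivalent to $\PY$. Since $\theta(p)<1$, monotonicity shows that with positive $\PY$-probability the root ends at $-1$ under the signals $X_p$ and the constant input $-1$.

Take such a branch, and suppose that its root is $-1$ from time $T$ on. The same is true for the smaller signals $X^{k,-1}$. On $[0,T]$, the run for $X^{k,-1}$ lies below the finite system with all signals $-1$ and depth $k$ frozen at $+1$. By Proposition~\ref{prop:unique} at accuracy $0$, these systems converge to the unique run for those signals, in which nobody announces $+1$. So for large $k$ the root never announces $+1$, and $\PY[E_{-1}]>0$.

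Given the tree and its clocks, $E_{-1}$ is a tail event of the signals. So it has conditional probability $1$ on a set of trees and clocks of positive measure. On that set, by symmetry, $E_{+1}$ has conditional probability $1$ at accuracy $1-p$. By monotonicity it also does at accuracy $p$. Hence there are $k_0$ and $x_0>0$ such that $k_0$-obedient branches with position above $x_0$ have positive $\PY$-probability.

\paragraph*{From obedient branches to pins.} Call a root \emph{well timed} if the first rings of all its children fall between its own first and second rings. Suppose that a root is well timed and that more than half of its children have $j$-obedient branches. We claim that its branch is a $(j+1)$-pin.

The root first announces its signal $s$. As long as it keeps announcing $s$, its children see $s$ at all their rings, so the obedient ones announce $s$. At every later ring of the root, these children at least tie with the other children and the parent combined. A tie is resolved in favor of $s$, which proves the claim.

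A node of kind $O$ with position below $x_0$ has, with positive probability, exactly $m+1$ younger children, all $k_0$-obedient. It can also be well timed with an arbitrarily early first ring. This proves the first bullet for all $k\ge k_0+1$.

Take $k=k_0+2$. A node of kind $Y$ at any position has, with positive probability, no younger children and $m-1\ge1$ older children that are all $(k_0+1)$-obedient. Restrict this event to positions above $x$, to at most $J$ nodes at depths less than $k$, and to the children's first rings lying in an interval $[t_1,t_2]$ with $t_1>0$. For suitable $J,t_1,t_2$ its probability stays positive. Independently, with probability $\min(t,t_1)e^{-t_2}$, the root rings exactly once in $[0,t_2]$ and does so before $\min(t,t_1)$. This proves the second bullet.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
In $\T$ with signals $X_p$, call $v$ \emph{pivotal} for $w$ if reversing the signal of $v$ changes how $w$ ends. Raise the accuracy from $p$ to $p+z$ only within distance $r$ of $o$. Then $o$ ends \correct{} with probability at most $\theta(p+z)$. Russo's formula for these finitely many signals, followed by Fatou's lemma, shows that the expected number of nodes within distance $r$ that are pivotal for $o$ is at most $\theta'(p)$.

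Let $r\to\infty$. By mass transport, the expected number of nodes for which $o$ is pivotal is finite. So almost surely every node is pivotal for finitely many nodes. Changing finitely many signals preserves null events, because $0<p<1$. Thus almost surely:
\begin{quote}
$(*)$ After any finite change of signals, all nodes of $\T$ finalize, and only finitely many end differently than before.
\end{quote}

Cut the edge from $o$ to its first older child. The joint law of the two sides is equivalent to $\PY\times\PO$, restricted to pairs in which the second position is the smaller. By Lemma~\ref{lem:pins} and Fubini's theorem, almost every branch $R$ of either kind can be joined to a $k$-pin whose root rings before the root of $R$, so that the joined tree satisfies $(*)$. Giving the pin the signals $X^{k,s}$ makes $R$ evolve exactly as under the constant input $s$. So all nodes of $R$ finalize under both constant inputs, and only finitely many end differently.

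The run for any other input lies between these two runs, so all but finitely many nodes finalize. If the input is eventually constant, the remaining nodes eventually form a finite system with frozen neighbors. They finalize by the potential argument of Corollary~\ref{cor:theta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Let $D_N(x)$ be the maximum, over the three kinds, of the probability of being defective at level $N$ given position $x$. Then $D_0=0$. Suppose that a $\PY$-branch is defective at level $N$ with probability at most $\eta$. We bound the three events at level $N+1$.

The law of the stand-in does not depend on $N$ or $\eta$. By Lemma~\ref{lem:finite}, (D1) therefore has probability at most some $r_L(x)\le1$, where $r_L(x)\to0$ as $L\to\infty$ for almost every $x$.

The clock of $v$ is independent of its children. So (D2) has probability at most
\[
e_\eta(x)=\Pr\big[c(x)\min(\tau,1)<3\eta\big]\cdot\min\big(1,(m+a+1)x^{-\psi}\eta\big).
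\]
For each $x$ we have $e_\eta(x)/\eta\to0$ as $\eta\to0$. This ratio is also uniformly bounded. For $x\le1/2$ the first factor is at most $3\eta/c(1/2)$, and for $x>1/2$ the second factor is $O(\eta)$.

For (D3), a solvent node has a Poisson number of spare children, with mean
\[
\lambda(h-d)\ge\Gamma x^{-\psi}c(x)\min(\tau,1)/3 .
\]
This lower bound does not involve $\eta$, and it tends to infinity in probability as $x\to0$. So there is a fixed $x_1\in(0,1/2)$ such that, for all small $\eta$, a node with $x\le x_1$ has fewer than $m$ spare children with probability at most $1/(2m)$. The older children are independent of the number of spare children. Altogether,
\[
D_{N+1}\le r_L+e_\eta+\mathcal KD_N,\qquad\text{where}\quad \mathcal Kf(x)=\frac{\omega(x)}{x}\int_0^xf(y)\,dy
\]
and $\omega$ equals $1/2$ on $(0,x_1]$ and $m$ on $(x_1,1)$.

Let $\varphi=1$ on $(0,x_1]$, and $\varphi(x)=4m(x/x_1)^{4m}$ on $(x_1,1)$. Then $\mathcal K\varphi\le\varphi/2$. This is clear on $(0,x_1]$, and on $(x_1,1)$ we have $\mathcal K\varphi\le m+m\varphi/(4m+1)\le\varphi/2$. Hence $\mathcal G=\sum_{j\ge0}\mathcal K^j$ satisfies $\mathcal G1\le2\varphi$, which is bounded. It follows that
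\[
\Lambda(f)=\int_0^1\mathcal Gf(x)\,\psi x^{\psi-1}dx
\]
is integration against a finite, absolutely continuous measure that depends on neither $\eta$ nor $L$.

By dominated convergence, $\Lambda(e_\eta)\le\eta/2$ for all small $\eta$, and then $\Lambda(r_L)\le\eta/2$ for large $L$. Induction on $N$ now gives $D_N\le\mathcal G(r_L+e_\eta)$, and with it the bound $\eta$ for $\PY$-branches. The position density of $o$ is at most $1+1/\psi$ times that of a $\PY$-branch, which gives the bound for $\T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Outside a null event, all branches in the construction are determined and all stand-ins satisfy Lemma~\ref{lem:finite}. We use induction on the level. At level $0$, (i) holds because $X_q$ is at least the graded signals, and (ii) holds with the root alone as the certificate.

Let $R$, with root $v$, be sound at level $N+1$, and fix $\xi$. In the run of $V$, let $\sigma$ be the announcement of the root as a function of time. It is $0$ before $\tau$ and is eventually constant. Let $\zeta_i$ be the announcement of child $i$ in that run. Equivalently, $\zeta_i$ belongs to the root of $W_i$ with shifted signals and input $\sigma$.

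For a sound child, let $\zeta_i^*$ be the announcement of the root of $V_i$ with graded signals and input $\sigma$. For a defective child, let $\zeta_i^*\equiv-1$. By induction, the root of $R_i$ under the input $\sigma$ is always at least $\zeta_i^*$.

\paragraph*{Comparing the votes.} From just before $\tau$ onward, the following hold.
\begin{itemize}
\item For a sound child that is not helpful, $W_i=V_i$. So $\zeta_i^*\ge\zeta_i$ by monotonicity.
\item For a helpful child, $V_i$ is a switch whose root rings before $\tau$. So $\zeta_i^*=+1\ge\zeta_i$. If the child is spare, then also $\zeta_i=-1$.
\item For a defective younger child, $v$ is solvent because (D2) fails. So $W_i$ is a switch whose root rings before $\tau$, and $\zeta_i=-1=\zeta_i^*$.
\item For a defective older child, $\zeta_i^*\ge\zeta_i-2$. There are at most $m$ of these. If there is one, then there are at least $m$ spare children, because (D3) fails.
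\end{itemize}
The spare children cover the losses of the defective older children. Therefore
\begin{equation}\label{eq:votes}
\sum_i(\zeta_i^*-\zeta_i)\ \ge\sum_{i\text{ sound, not helpful}}(\zeta_i^*-\zeta_i)\ \ge\ 0 ,
\end{equation}
and every term of the middle sum is nonnegative.

\paragraph*{Part (i).} Since $p_0=q$, the roots of $R$ and $V$ have the same signal. Suppose that in $R$, the announcement of $v$ is at least $\sigma$ before one of its rings. By monotonicity, each child $i$ is then at least $\zeta_i^*$ up to that ring. By~\eqref{eq:votes}, the new announcement of $v$ is again at least $\sigma$. Induction over the rings proves (i). It follows that inside $R$, the run on each $R_i$ is at least its run with input $\sigma$.

\paragraph*{Part (ii).} Suppose that $\xi$ and $\sigma$ end at $+1$. Let $I$ be the set of children for which $\zeta_i^*$ ends at $+1$. These children are sound, so induction with the input $\sigma$ gives depth-$N$ certificates $Q_i$ in $R_i$ for $i\in I$. Put
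\[
Q=\{v\}\cup\bigcup_{i\in I}Q_i .
\]
All its nodes end at $+1$ in $R$. The node $v$ is light because (D1) fails. Its margin in $Q$ is $1+\sum_i\zeta_i^*(\infty)+X_q(v)/2$. By~\eqref{eq:votes} this is at least the final margin of the root of $V$, which is positive. If $v$ is not tight in $Q$, then the tight clusters of $Q$ are those of the sets $Q_i$, and we are done.

Suppose that $v$ is tight. Then both margins lie in $(0,2)$ and differ by an even integer, so they are equal. Thus the root of $V$ is tight. Also, by~\eqref{eq:votes}, $\zeta_i$ ends at $+1$ for every $i\in I$ that is not helpful. The tight cluster of $v$ in $Q$ has at most $1+\sum_{i\in I}\kappa(V_i,\sigma)$ nodes, and we bound these terms.

If $i$ is helpful, the root of $V_i$ ends at $+1$ even under the input that is $0$ before its first ring and $-1$ afterwards. Under $\sigma$ its final margin is larger by at least $2$. So $\kappa(V_i,\sigma)=0$.

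If $i\in I$ is not helpful, compare the sets of nodes of $V_i=W_i$ that end at $+1$ under graded and under shifted signals, both with input $\sigma$. Both sets contain the root. By Fact~\ref{fact:tight}, $\kappa(V_i,\sigma)$ is at most the size of the root's tight cluster for the shifted signals. That cluster is part of the tight cluster of the root of $V$.

So the tight cluster of $v$ in $Q$ has at most $\kappa(V,\xi)$ nodes. It remains to show that $\kappa(V,\xi)\le L$. Let $K$ be the tight cluster of the root of $V$ under $\xi$. All nodes of $K$ end at $+1$ under the constant input $+1$. If one of them also ended at $+1$ under the constant input $-1$, then by Fact~\ref{fact:tight} the root would lose no supporter in passing from $\xi$ to that input. But it loses its parent. Hence $|K|\le\Delta(V)\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:firm}]
Take $\eta$ and $L$ from Lemma~\ref{lem:rare}, with $(1+1/\psi)\eta\le\varepsilon$. Apply level $N\ge1$ to $\T$. The stand-in has the law of $\T$, and its graded signals are at least $X_p$. So with probability at least $\theta(p)-\varepsilon$, the tree $\T$ is sound and the root of its stand-in ends at $+1$.

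On this event, build $Q$ as in the proof of Lemma~\ref{lem:sound}, without the parent's vote. All nodes of $Q$ end \correct. Those at depth less than $N$ are light and have positive margin. The tight cluster of $o$ has at most $1+L^2$ nodes, and the other tight clusters have at most $L$.

The events that such a set exists decrease with $N$, so their intersection has probability at least $\theta(p)-\varepsilon$. On the intersection, K\"onig's lemma gives an $(L^2+1)$-firm set that contains $o$ and whose nodes all end \correct.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:wrap}}\label{app:wrap}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Fix a set $S$ of $\ell$ nodes with positions at least $1/L$, that is, with indices $i\ge nL^{-1-\psi}$. Every existing node has attachment weight at least $m+a$. So, given the past, an edge sent by $v_i\in S$ goes to a node of $S$ of current degree at most $L$ with probability at most
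\[
\frac{\ell(L+|a|)}{(m+a)(i-1)}\le\frac{C\ell}{n},
\]
where $C$ depends only on $m,a,L$. If $S$ is light and spans more than $(1+\beta)\ell$ edges, this happens for more than $(1+\beta)\ell$ of the $m\ell$ edges sent by $S$. When $C\alpha<1$, a union bound shows that the failure probability is at most
\[
\binom n\ell2^{m\ell}\Big(\frac{C\ell}n\Big)^{(1+\beta)\ell}\le\big(e\,2^mC^{1+\beta}\alpha^\beta\big)^\ell .
\]
This is $o(1)$ for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locked}]
We may assume $\varepsilon<1/3$. It suffices to prove the statement with $4\varepsilon$ in place of $\varepsilon$.

\paragraph*{Case One: $\theta(q)<1$.} A monotone function is differentiable almost everywhere. Choose $p\in(0,q)\setminus\{1/2\}$ at which $\theta$ is differentiable, with $\theta(p)\ge\theta(q-)-\varepsilon$. If $\theta(p)=0$, the empty set suffices. Otherwise take $L$ from Theorem~\ref{thm:firm}. Let $\beta=1/(2L^2+2)$, take $\alpha\le\varepsilon$ from Lemma~\ref{lem:sparse}, and put $\gamma=\alpha\beta/8$.

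Let $\Pi$ be the operation that removes from a set all its bad nodes. By Fact~\ref{fact:tight}, it never removes a node of an $L$-firm subset. Let $P$ be the set of nodes of $\T$ that end \correct. Then $\Pr[o\in\Pi^jP]\ge\theta(p)-\varepsilon$ for every $j$. The sets $\Pi^jP$ decrease, so we can fix $j\ge1$ with $\Pr[o\in\Pi^jP\setminus\Pi^{j+1}P]<\gamma$.

Both events depend on $P$ only within a bounded distance of $o$. Let $P_T$ be the set of \correct{} nodes at time $T$. Every node finalizes, so for large $T$,
\[
\Pr[o\in\Pi^jP_T]>\theta(p)-2\varepsilon\qquad\text{and}\qquad\Pr[o\in\Pi^jP_T\setminus\Pi^{j+1}P_T]<\gamma .
\]
Now form $Q=\Pi^jP_T$ in $G_n$. Its nodes are light, since $j\ge1$. By Corollary~\ref{cor:local}, with probability $1-o(1)$ it has at least $(\theta(p)-2\varepsilon)n$ nodes, of which at most $\gamma n$ are bad.

For any $B$ with $|B|\le\gamma n$, the bad nodes and $B\cap Q$ together number at most $2\gamma n<\beta\lfloor\alpha n\rfloor/2$. Lemmas~\ref{lem:lock} and~\ref{lem:sparse} then give a closed subset of $Q\setminus B$ with at least $(\theta(q-)-4\varepsilon)n$ nodes.

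\paragraph*{Case Two: $\theta(q)=1$.} Take $c$ from Theorem~\ref{thm:expand}. The mean degree of $o$ is $m+(m+a)\,\E[x^{-\psi}-1]=2m$, which is also the limit of the average degree of $G_n$. By Theorem~\ref{thm:local}, the degrees of $G_n$ are therefore uniformly integrable in probability. So there is $\gamma\in(0,\varepsilon/2)$ such that, with probability $1-o(1)$, every set of at most $2\gamma n$ nodes has total degree less than $cn$. By Corollary~\ref{cor:local}, we can choose $T$ so that, with probability $1-o(1)$, at most $\gamma n$ nodes are not \correct{} at time $T$.

Delete these nodes and $B$. Then repeatedly delete one node whose margin in the remaining set is negative. Such a node has at least as many edges to deleted nodes as to remaining ones. The number of edges leaving the deleted set thus never increases, and it stays below $cn$. By Theorem~\ref{thm:expand}, the deleted set never reaches $\lceil\varepsilon n\rceil$ nodes. The set that remains is closed.
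\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $p\in(1/2,1)$. With positive probability, all of the following hold in $\T$.
\begin{itemize}
\item The root has exactly three younger children, and none of them has a younger child.
\item These four nodes have signal $-1$.
\item Each of the four rings before any of their other neighbors does.
\end{itemize}
Then all four announce $-1$, and they never change. The root has three of its five neighbors among them. Each of the three children has one of its two neighbors among them, and breaks ties toward $-1$.

Hence $\theta<1$ on $(1/2,1)$, and so $\theta(q+)<1$ for $q=1/2+\delta$. Now apply Proposition~\ref{prop:locked} with all signs reversed.
\end{proof}

\end{document}
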